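# The monetary cost of fault tolerance in Proof of Stake

Claude

*Autonomous unpublished manuscript*

## Abstract

Proof of Stake (PoS) is secure while an adversary controls less than a fraction $\theta$ of the *staked* tokens. Chitra showed that on-chain lending can draw honest tokens out of staking. We let the adversary subsidize such lending, and we determine exactly which monetary policies withstand it. In our model every token is staked or lent, rewards are paid pro rata in each epoch, and all participants spend at a common rate. Honest holders move freely to the best yield but never back the adversary's validators.

We first prove a square-root law. If the protocol can mint at most a fraction $r$ of the supply in an epoch, a share $2\sqrt{\theta r}$ of the tokens suffices for a takeover. For fixed issuance schedules this is tight up to terms linear in the per-epoch rates.

We then find, for any known monotone lending curves, a reward rule that tolerates every share below $a<\theta$ with the least possible worst-case supply, at all horizons simultaneously. Its ordinary issuance equals the lending interest on a fraction $a/\theta$ of the supply. It also holds a reserve that is minted only when stake falls below this level. For $\theta=1/3$ the reserve multiplies the supply by at most $(1-a)^{3/2}/(1-3a)^{1/2}$, a factor that is optimal in the limit of short epochs.

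The exact results concern price-taking holders and deterministic executions. For randomized contracts, and for strategic holders who are occasionally passive, we bound the probability of a takeover.

## 1 Introduction

PoS protocols give votes to token holders who lock, or stake, their tokens in exchange for newly minted rewards. Their security proofs assume that the adversary controls less than a fraction $\theta$ of the stake, with $\theta=1/3$ for Byzantine Fault Tolerant protocols. The quantity staked, however, is set by a market. Chitra [1] showed that when lending contracts pay more than staking, rational holders leave the validator set without breaking any rule. He called for a threat model covering Byzantine and financial behavior together, and he left open which growth rate of the supply is the right one.

This paper answers that question in a version of his two-state model that includes a Byzantine participant who can pay interest. The growth rate turns out to be only half of the answer. The other half is how much the protocol may mint in an emergency. Two protocols with identical issuance in the absence of an attack can tolerate adversaries whose sizes differ by a factor of a thousand.

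### Moving the Threat Model from Stake to Tokens

Work following [1] showed that staking derivatives [2] and the redistribution of extractable value [3] can mitigate capital flight to ordinary lending. Penna and Schneider [4] compute the reserve needed to sustain a target stake under exogenous price and demand shocks. In these models no adversary bids against the protocol. A separate literature studies the cost of making validators misbehave [5, 6]. Our honest validators never misbehave.

The idea of shrinking the validator set before attacking it is not ours. It appears in Buterin's discouragement attacks [7], and Qureshi's commentary on [1] describes doing it with a subsidized lending market [8]. The closest formal work is by Soóki-Tóth et al. [9], who implement a contract that pays Ethereum validators to exit. They analyze a single-shot game with a constant bribe and a fixed reward curve. They leave open time-varying bribes, heterogeneous validators, and the relationship between monetary policy and resilience.

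The following thought experiment shows why that relationship matters.

> An adversary pays interest to anyone who stays unstaked, and stakes whatever it has left. How many tokens does it need?

Suppose that the protocol mints a fraction $r$ of the supply per epoch and the adversary pays a rate $p$. Honest holders leave until the staking yield reaches $p$, so at most $r/p$ of the supply remains staked. The adversary needs $\theta r/p$ for votes and at most $p$ for interest. At the best $p$ the total is $2\sqrt{\theta r}$, however much was staked beforehand.

A protocol can fight back by minting more when stake leaves, but the adversary can then attack repeatedly to force inflation. Our main result, Claim 4, solves this contest exactly over all history-dependent, pro rata reward rules that are continuous in the current stake. Let $\gamma_t(s)$ be the lending rate when a fraction $s$ is staked. For short epochs, the least worst-case growth of the supply that tolerates all shares below $a$ is

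$$
\underbrace{\left(\frac{1-a}{(1-a/\theta)^{\theta}}\right)^{\frac1{1-\theta}}}_{\Phi(a)}\;\cdot\;\underbrace{\prod_{t=1}^{T}\left(1+\frac a\theta\,\gamma_t\!\left(\frac a\theta\right)\right)}_{N_T(a)}. \tag{1}
$$

The factor $N_T$ is the recurring cost of competing with borrowers. The factor $\Phi$ is the one-time cost of outlasting the adversary.

We state our assumptions in §2 and the model in §3. The results are in §4, which also treats exit limits, general staking mechanisms and adversaries with income. Numerical values are in §5. Notation is collected in Appendix A, and the proofs follow it.

## 2 Protocol Assumptions

The following assumptions hold unless a claim says otherwise.

**Assumption 1 (Consensus).** *Votes are proportional to stake. A takeover is an epoch in which the adversary owns at least a fraction $\theta\in(0,1)$ of the stake.*

**Assumption 2 (Time).** *At the start of each epoch, every token is staked or lent for that epoch, as its owner chooses. Orders may be conditioned on the epoch's two rates. A positive amount is always staked.*

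An epoch is thus a lock-up period. Without unbonding it is a single block.

**Assumption 3 (Rewards).** *The tokens minted in an epoch are divided pro rata among its stakers. There are no fees, and honest validators are never slashed.*

Unlike [1], we allow the amount minted to depend on how much is staked.

**Assumption 4 (Honest Custody).** *Honest agents validate with their own stake. They hold no claim on the adversary's staked tokens or on the rewards of those tokens.*

Without such an assumption, honest agents could simply delegate to the adversary. It also excludes bounties paid out of slashed stake.

**Assumption 5 (Common Spending).** *Interest creates no tokens. Borrowers obtain what they owe from the participants, who all spend the same fraction of their balances. There are no other purchases or sales.*

A common spending rate is standard in evolutionary finance [10]. It separates portfolio choice from thrift. Claim 9 relaxes it.

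**Assumption 6 (Rationality).** *Honest agents care about their final share of the supply. If agent $i$'s share is multiplied by $Y$, its utility is $\mathsf E[Y]-\lambda_i\mathsf{Var}[Y]$, where $\lambda_i\ge0$. Agents may discard payoffs.*

These are Markowitz agents with differing risk preferences, as in [1]. We measure wealth in shares, as in [11].

## 3 Model

### 3.1 PoS Model

Let $s_t\in(0,1]$ be the fraction of the supply staked in epoch $t$. We call $(s_1,\dots,s_t)$ a *path*. A *reward rule* is a sequence of functions $r_t(s_1,\dots,s_t)\ge0$, each continuous in its last argument. The supply and the staking yield are

$$S_0=1,\qquad S_t=(1+r_t)S_{t-1},\qquad y_t=r_t/s_t .$$

A *fixed schedule* is a rule in which $r_t$ does not depend on the path. The deflationary, polynomial and exponential policies of [1] are fixed schedules.

### 3.2 Lending Model

Lent tokens earn $\gamma_t(s_t)$, where each $\gamma_t:[0,1]\to[0,\infty)$ is continuous and nondecreasing. This includes the Compound curve of [1],

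$$\gamma(s)=(1-\gamma_0)\,U(\beta_0+\beta_1U),\qquad U=\frac{\kappa}{\kappa+1-s},$$

where $\kappa>0$ is relative borrowing demand. Demand may vary from epoch to epoch.

### 3.3 State Transition

Drop the index $t$ and write $\gamma=\gamma_t(s)$. By Assumption 5, an epoch multiplies a staked share and a lent share, respectively, by

$$g^{\rm stake}=\frac{1+y}{1+r+(1-s)\gamma},\qquad g^{\rm lend}=\frac{1+\gamma}{1+r+(1-s)\gamma}.$$

These satisfy $s\,g^{\rm stake}+(1-s)g^{\rm lend}=1$. Define

$$m_t=\max(g_t^{\rm stake},g_t^{\rm lend})\ge1,\qquad M_t=\prod_{u\le t}m_u,\qquad k_t=s_t\,g_t^{\rm stake}.$$

Thus $k_t$ is the share that the staked tokens represent at the end of the epoch. A *passive* agent ignores the adversary and always holds the asset with the higher rate. Its share is multiplied by $M_t$.

#### 3.3.1 Adversarial Contracts

The adversary starts with a share $\alpha<1$. Honest agents start with shares $w_i>0$ summing to $1-\alpha$. The adversary may offer any contracts that respect Assumption 4. They may be personalized, random, spread over many epochs, or contingent on what others do. Agents are free to refuse them.

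An execution ends after epoch $\tau$, which is the first takeover or a finite horizon, whichever comes first. Let $X_i$ be agent $i$'s share once all contracts are settled, and let $X=\sum_iX_i$. Our security proofs use only the following budget constraint:

$$X\le1\ \text{ always},\qquad X\le1-\theta k_\tau\ \text{ after a takeover}. \tag{2}$$

An execution is *competitive* if no agent, taking the rates as given, would rather be passive. In a deterministic execution this says that $X_i\ge w_iM_\tau$. The **resilience** $a^*$ of a rule is the infimum of those $\alpha$ for which some deterministic competitive execution ends in a takeover.

Our attacks on reward rules use only a *bonus*. This is a prepaid addition to each honest token that is lent, or to each one that is staked, for one epoch. An *equilibrium* of such an offer is an allocation in which every honest token earns the best available return. The adversary *induces* a path if that path arises from equilibria of its offers.

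## 4 Formal Properties

We begin by reducing the search over contracts to a search over paths.

**Claim 1 (Resilience formula).** *For every reward rule,*

$$a^*=1-\sup_{t,\;s_1,\dots,s_t}\frac{1-\theta k_t}{M_t}.$$

*An adversary with share $\alpha$ can induce any path with $(1-\alpha)M_t\le1$, up to the first takeover. It can take over by epoch $t$ if $(1-\alpha)M_t\le1-\theta k_t$.*

The adversary must give every holder what a holdout would earn. This is the free-rider argument of Grossman and Hart [12], applied to staking yields.

Random contracts let the adversary gamble, and contingent contracts let it make individual agents pivotal. The next claim bounds both advantages. Its second part adapts the influence argument of [13, 14].

**Claim 2 (Random contracts and strategic agents).** *Suppose that $a^*\ge a$, where $0<a<1$, and that $\alpha\le a$. Let $\Lambda=\sum_iw_i\lambda_i$. In every competitive execution,*

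$$\mathsf{Pr}[\text{takeover}]\le\frac\alpha a+\frac{\Lambda a}{4(1-a)^2}.$$

*Suppose instead that each agent is independently and privately passive with probability $\eta>0$, and that the others take their effect on rates and contracts into account. In every Nash equilibrium the same bound holds, with the additional term $\|w\|_2/(2(1-a)\sqrt\eta)$.*

We can now make the thought experiment precise.

**Claim 3 (Square-root law).**

*(i) Let $r>0$. If there is an epoch in which a rule mints at most a fraction $r$ on every path, then $a^*\le2\sqrt{\theta r}$. An adversary entering that epoch with share $2\sqrt{\theta r}<1$ has an offer for which an equilibrium exists and every equilibrium is a takeover.*

*(ii) For every fixed schedule,*

$$\inf_t\left(2\sqrt{\theta r_t}-2r_t-\gamma_t(1)\right)\le a^*\le\inf_t2\sqrt{\theta r_t}.$$

Deflationary and polynomial schedules have $r_t\to0$, so their resilience is zero even if nobody borrows. The resilience of an exponential schedule vanishes as epochs shorten, at any fixed annual inflation rate.

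A better rule should track what the adversary must already have spent. Whenever staking pays more than lending and holders nevertheless stay away, somebody is compensating them. The following rule uses this to maintain an upper bound $x_t$ on the adversary's remaining share.

**Algorithm 1 (Reserve rule).** Fix $a\in(0,\theta)$ and set $x_0=a$. In epoch $t$, write $x=x_{t-1}$ and $s=s_t$.

- If $s\ge x/\theta$, mint $r_t=(x/\theta)\gamma_t(x/\theta)$ and set $x_t=x$.
- If $s<x/\theta$, mint $r_t=sy$ and update $x_t$, where

$$1+y=\frac{(1+\gamma_t(s))(1-s)}{1-x-(1-\theta)s},\qquad x_t=\frac{\theta s}{1-x+\theta s}.$$

The yield is chosen so that a takeover costs exactly $x$ at every stake level below $x/\theta$.

To state the cost of this rule, let $\varphi=\log\Phi$, with $\Phi$ as in (1). Then $\varphi(0)=0$, and

$$\varphi'(x)=\frac{x}{(1-x)(\theta-x)}$$

is increasing on $[0,\theta)$. For $0<x'\le x<\theta$, define

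$$\sigma(x,x')=\frac{x'(1-x)}{\theta(1-x')},\qquad F_t(x,x')=\Big(1+(x-x')\varphi'(x')\Big)\Big(1+\frac{x'}\theta\,\gamma_t\big(\sigma(x,x')\big)\Big),$$

$$V_T(a)=\sup_{a=x_0\ge x_1\ge\dots\ge x_T>0}\ \prod_{t=1}^TF_t(x_{t-1},x_t).$$

**Claim 4 (Optimal monetary policy).** *Let $0<a<\theta$.*

*(i) The reserve rule has resilience exactly $a$. It satisfies $S_T\le V_T(a)$ on every path and for every $T$. In an equilibrium without an adversary, $S_T=N_T(a)$.*

*(ii) Take any reward rule of resilience at least $a$, any $T$, and any $v<V_T(a)$. Some adversary with share less than $a$ can induce a path on which $S_T>v$.*

*(iii) Let $C=a\varphi'(a)(1+\varphi(a)/2)$. For all $0\le j\le T$,*

$$e^{-C/(j+1)}\,\Phi(a)\,N_{T-j}(a)\le V_T(a)\le\Phi(a)\,N_T(a).$$

*(iv) If the true lending curves lie below those used in Algorithm 1, its resilience is still at least $a$.*

Dividing a fixed period into $T$ epochs with lending rates $O(1/T)$, and taking $j=\lfloor\sqrt T\rfloor$, shows that $V_T$ is asymptotic to (1).

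The reserve rule also shows that the term $\alpha/a$ in Claim 2 is sharp. Risk-neutral agents accept a fair bet that raises the adversary's share to $a$ with probability $\alpha/a$. That share suffices for a takeover at $s_1=a/\theta$.

We say that a supply cap $(\bar S_T)_{T\ge1}$ *supports* $a$ if some rule of resilience at least $a$ respects the cap on all paths that adversaries smaller than $a$ can induce. By Claim 4,

$$\boxed{\ \text{a cap supports }a\in(0,\theta)\iff\bar S_T\ge V_T(a)\ \text{ for all }T.\ } \tag{3}$$

We now apply this to the families of policies considered in [1].

### 4.1 Deflationary Monetary Policy

**Claim 5.** *A constant cap $\bar S$ supports $a\in(0,\theta)$ if and only if*

$$\bar S\ge\Phi(a)\prod_{t\ge1}\left(1+\frac a\theta\gamma_t\!\left(\frac a\theta\right)\right).$$

For $\theta=1/3$ and no ordinary borrowers, the condition reads $\bar S^2(1-3a)\ge(1-a)^3$. A finite reserve then holds off the adversary forever. Since $\Phi(a)=1+a^2/(2\theta)+O(a^3)$, the reserve can be much smaller than the adversary's holdings.

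### 4.2 Inflationary Monetary Policy

**Claim 6.** *Suppose that $\gamma_t=\gamma$ for all $t$, and that $\gamma(s)>0$ for $s>0$. Let $0<a<\theta$.*

*(i) No bounded or polynomially growing cap supports $a$.*

*(ii) A cap $K(1+\rho)^T$ supports $a$ only if $\rho\ge(a/\theta)\gamma(a/\theta)$. This condition is sufficient when $K\ge\Phi(a)$.*

Under persistent borrowing demand there is therefore a sharp threshold in the exponential growth rate. The rate alone does not suffice: if $K=1$, Claim 3 limits the resilience of a rule that always obeys the cap to $2\sqrt{\theta\rho}$.

### 4.3 Relaxing the Assumptions

Many protocols limit the speed at which stake can leave [15]. We consider the favorable case in which staking always pays at least as much as lending.

**Claim 7 (Exit limits).** *Let $r_t=r>0$ and $\gamma_t\le r$. Restrict paths by $s_0=1$ and $s_t\ge(1-\epsilon)s_{t-1}$, where $0<\epsilon<1$. If $b=r/\epsilon\le\theta$, then*

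$$2\sqrt{\theta b}-7b-2b\log(1/b)\le a^*\le2\sqrt{\theta b}.$$

So an exit limit acts like a lock-up of $1/\epsilon$ epochs.

The next claim allows deferred rewards, seniority pay and lotteries. It shows that a reserve of order $a^2$ is still necessary.

**Claim 8 (General mechanisms).** *Suppose there are no ordinary borrowers. Replace Assumptions 2 and 3 by any finite-horizon mechanism with the following properties.*

- *It mints at most $b\le1$ in total and burns nothing.*
- *It takes no unstaked tokens and gives none of the adversary's tokens to honest agents.*
- *There is an epoch in which the adversary can stake any amount it owns, and by which each honest agent can withdraw its initial balance, whatever the others do.*

*Agents value their shares at the horizon. An adversary with share $\alpha>0$ then has an offer under which, in every Nash equilibrium,*

$$\mathsf{Pr}[\text{takeover}]\ge1-\frac{20\,\theta}{1-\theta}\cdot\frac b{\alpha^2}.$$

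Finally, an adversary may buy tokens or spend less than the other participants.

**Claim 9 (Income).** *Suppose that before epoch $t$ the adversary may acquire a further share of at most $e_t$, while always owning less than $a$. Modify Algorithm 1 by starting epoch $t$ with $x=\min(a,x_{t-1}+e_t)$. If the honest share grows by a factor of at least $m_t$ within each epoch, there is no takeover. On every path,*

$$S_T\le\Phi(a)\,N_T(a)\exp\Big(\varphi'(a)\sum_{t\le T}e_t\Big).$$

## 5 Numerical Examples

The figures below are rounded evaluations of our formulas. We take $\theta=1/3$ and a flat lending rate of 5% per year.

First consider a fixed schedule with 5% annual inflation. Without an adversary the whole supply is staked, so the usual analysis suggests a tolerance of one third. Claim 3 gives:

| Epoch length | Lower bound on $a^*$ | Upper bound on $a^*$ |
|---|---|---|
| 12 seconds | 0.016% | 0.016% |
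| 1 day | 1.31% | 1.35% |
| 21 days | 5.33% | 6.19% |

The reserve rule achieves the following at every epoch length:

| Resilience $a$ | Ordinary annual inflation | Reserve $\Phi(a)-1$ |
|---|---|---|
| 5% | 0.75% | 0.43% |
| 10% | 1.5% | 2.05% |
| 20% | 3% | 13.1% |
| 30% | 4.5% | 85.2% |

A fixed 3% schedule has the same ordinary issuance as the third row. With 12-second epochs its resilience is about 0.012%, against 20% for the reserve rule.

## 6 Conclusions and Future Work

We have characterized the supply caps under which pro rata PoS survives an adversary who can pay honest holders to leave. Ordinary borrowers determine the necessary growth rate, and the adversary determines the necessary reserve. One explicit rule meets both requirements optimally, whereas fixed schedules obey a square-root law.

Our security guarantees assume that all honest tokens respond to yield and that their value does not depend on the attack. Immobile holdings, or an expected fall in price after a takeover, could make attacks cheaper. The reserve rule also needs an upper bound on ordinary lending rates. It remains open to remove these restrictions, to include staking derivatives, and to find the best constant for the mechanisms of Claim 8.

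# Appendix

## A Notation

Logarithms are natural, and empty products equal $1$. Within an epoch, define

$$c=1-\frac{1-\theta k}{m},\qquad\delta=\frac{(1-s)(y-\gamma)}{1+y}.$$

Here $c$ is the share needed for a takeover at stake level $s$. We use six elementary facts.

- **(A1)** $c\ge\theta s$. Indeed, $1-\theta k=(1-\theta)s\,g^{\rm stake}+(1-s)g^{\rm lend}\le(1-\theta s)m$.
- **(A2)** $1/g^{\rm stake}=1-\delta$, by substituting $r=sy$. If $y\ge\gamma$, then $m=g^{\rm stake}$ and $c=\theta s+\delta$.
- **(A3)** If $y\le\gamma$, then $c\le s$, because $(1-\theta k)/m\ge(1-k)/g^{\rm lend}=1-s$.
- **(A4)** $(1-\theta k_t)/M_t=(1-c_t)/M_{t-1}$, by the definition of $c_t$.
- **(A5)** If $s<1$, then $k<1$ and $1+r=(1-s)(1+k\gamma)/(1-k)$. This is $1-k=(1-s)g^{\rm lend}$ solved for $r$.
- **(A6)** $\frac r{s+r}-r-\gamma\le\delta\le\frac rs$. The lower bound uses $\frac y{1+y}=\frac r{s+r}$ and $\frac{sr}{s+r}\le r$.

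## B Proof of Claim 1

If a deterministic competitive execution ends in a takeover, (2) gives

$$(1-\alpha)M_\tau\le X\le1-\theta k_\tau .$$

So $a^*$ is at least the stated value.

Conversely, fix a path with $(1-\alpha)M_t\le1$, and set $\alpha_u=1-(1-\alpha)M_u\in[0,1)$ for $u\le t$. Suppose the adversary enters epoch $u$ with share $\alpha_{u-1}$. It offers a bonus $m/g^{\rm stake}-1$ for staking and a bonus $m/g^{\rm lend}-1$ for lending. Both are nonnegative, and one is zero. At stake level $s=s_u$, every honest share is multiplied by $m$ wherever it is placed.

Let the adversary stake $z$ and lend $z'$, where

$$z=\min\left(s,\frac{\alpha_u}{g^{\rm stake}}\right),\qquad z'=\frac{\alpha_u-z\,g^{\rm stake}}{g^{\rm lend}}.$$

Then $0\le z\le s$ and $0\le z'\le1-s$. Let the honest agents stake $s-z$ and lend $1-s-z'$, bonuses included. These positions cost them

$$\frac{(s-z)g^{\rm stake}+(1-s-z')g^{\rm lend}}m=\frac{1-\alpha_u}m=1-\alpha_{u-1},$$

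which is exactly what they own. All positions sum to $1$, so the adversary's outlay is exactly $\alpha_{u-1}$. This is an equilibrium, and it leaves the adversary with share $\alpha_u$.

If $(1-\alpha)M_t\le1-\theta k_t$, then $\alpha_t\ge\theta k_t$, so $z\ge\theta s_t$ in epoch $t$. Every $\alpha$ above the stated value admits such a path. ∎

## C Proof of Claim 2

Let $A$ be the event of a takeover and let $Y=\min(M_\tau,1/(1-a))$. Then $Y$ lies in an interval of length $d=a/(1-a)$, so $\mathsf{Var}[Y]\le d^2/4$.

On $A$, (2) and Claim 1 give $X\le(1-a)M_\tau$ and $X\le1$. Hence $X\le(1-a)Y$. Off $A$ we have $X\le1$. Since $Y\ge1$ and $\alpha\le a$, in both cases

$$X-(1-\alpha)Y\le\alpha-a\mathbf 1_A. \tag{4}$$

In a competitive execution, agent $i$ could obtain the return $Y$ by being passive and discarding any excess. Its utility is at most its expected return, so

$$\mathsf E[X_i]\ge w_i\left(\mathsf E[Y]-\lambda_id^2/4\right).$$

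Summing over $i$ and using (4) gives $a\,\mathsf{Pr}[A]\le\alpha+\Lambda d^2/4$, which is the first bound.

In the strategic case, let $\xi_i$ indicate that agent $i$ is passive. An active agent can imitate a passive one. Because the $\xi_i$ are independent and private, the execution then has its equilibrium law conditional on $\xi_i=1$. Agent $i$'s expected return is therefore at least $\mathsf E[Y\mid\xi_i=1]-\lambda_id^2/4$, conditional on either value of $\xi_i$. By the Cauchy–Schwarz inequality,

$$\sum_iw_i\big(\mathsf E[Y\mid\xi_i=1]-\mathsf E[Y]\big)=\frac1\eta\,\mathsf{Cov}\Big(Y,\sum_iw_i\xi_i\Big)\ge-\frac{d\,\|w\|_2}{2\sqrt\eta}.$$

Summing over $i$ and using (4) again gives the second bound. ∎

## D Proof of Claim 3

**(i)** We may assume $2\sqrt{\theta r}<1$. Let $z=p=\sqrt{\theta r}$. The adversary stakes $z$, offers a lending bonus $p$, and lends anything left over. The bonus costs at most $p$, so a share $\alpha=2\sqrt{\theta r}$ suffices.

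If honest agents stake $h\in[0,1-\alpha]$, then $s=z+h$. The function $f(h)=(1+y)-(1+p)(1+\gamma)$ is continuous. Either $f(0)\le0$, or $f(1-\alpha)\ge0$, or $f$ has a zero. Each case gives an equilibrium.

In any equilibrium with $h>0$ we have $y\ge p$, so $s\le r/p=z/\theta$. If $h=0$, then $s=z$. Both cases are takeovers.

It remains to reach the given epoch at no cost. We may assume $a^*>0$. After any history with $M=1$, Claim 1 and (A4) give $c\ge a^*$ for all $s$. By (A3), $y>\gamma$ for $s<a^*$. By continuity, either $y=\gamma$ at some $s$, or $y>\gamma$ at $s=1$. At such a point $m=1$. Repeating this and applying the construction of Appendix B, the adversary keeps its share until the given epoch, unless it takes over sooner.

**(ii)** The upper bound follows from (i). By (A1) and (A2), $c\ge\theta s+\delta$ whether or not $y\ge\gamma$. Then (A6) and the AM–GM inequality give

$$c\ge\theta(s+r)+\frac r{s+r}-2r-\gamma\ge2\sqrt{\theta r}-2r-\gamma_t(1).$$

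Since $M_{t-1}\ge1$, the lower bound follows from (A4) and Claim 1. ∎

## E Proof of Claim 4

We first record an identity. If $s=\sigma(x,x')$ and $k=x'/\theta$, then

$$\frac{1-s}{1-k}=1+\frac{k-s}{1-k}=1+\frac{(x-x')\,x'}{(1-x')(\theta-x')}.$$

Consequently,

$$\frac{(1-s)(1+k\gamma_t(s))}{1-k}=F_t(x,x'). \tag{5}$$

**(i)** For $s\le x/\theta$ we have $0<1-x-(1-\theta)s\le1-s$. So in the second case of Algorithm 1 the yield is well defined and $y\ge\gamma$. The two cases agree at $s=x/\theta$, so the rule is continuous. Also $0<x_t\le x_{t-1}$.

In the second case, substitution gives $\delta=x-\theta s$. By (A2),

$$c=x,\qquad m=\frac1{1-x+\theta s},\qquad1-x_t=(1-x)m,\qquad k=\frac{x_t}\theta,\qquad s=\sigma(x,x_t).$$

In the first case, (A1) gives $c\ge x$, while $m\ge1$ and $x_t=x$. In both cases,

$$c_t\ge x_{t-1},\qquad1-x_t\le(1-x_{t-1})m_t. \tag{6}$$

By induction, $1-x_{t-1}\le(1-a)M_{t-1}$. Hence $(1-c_t)/M_{t-1}\le1-a$ on every path, with equality for $t=1$ and $s_1=a/\theta$. Claim 1 and (A4) give $a^*=a$.

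In the second case, (A5) and (5) give $1+r_t=F_t(x_{t-1},x_t)$. In the first case the same equation holds by definition. Therefore $S_T\le V_T(a)$.

Without an adversary, $s<x/\theta$ is not an equilibrium, since staking would pay strictly more than lending while some tokens are lent. So $x_t=a$ throughout, and $S_T=N_T(a)$.

**(ii)** Fix a rule of resilience at least $a$ and a sequence $a=x_0\ge\dots\ge x_T>0$ with $\prod_tF_t(x_{t-1},x_t)>v$. We construct a path such that, for every $t\le T$,

$$(1-a)M_t=1-x_t,\qquad1+r_t\ge F_t(x_{t-1},x_t). \tag{7}$$

Suppose it has been constructed up to epoch $t-1$. Put

$$x=x_{t-1},\qquad x'=x_t,\qquad\mu=\frac{1-x'}{1-x}\ge1,\qquad s^\circ=\sigma(x,x')=\frac{x'}{\theta\mu}\le\frac x\theta .$$

Regard the quantities of epoch $t$ as continuous functions of $s$. By Claim 1 and (A4), $c(s)\ge x$ for all $s\in(0,1]$.

*Step 1: staking pays at least as much as lending at $s^\circ$.* By (A3), $y>\gamma$ for $s<x$. If $y=\gamma$ at some $s<x/\theta$, then (A2) gives $c(s)=\theta s<x$, which is impossible. By continuity, $y\ge\gamma$ on $(0,x/\theta]$.

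*Step 2: the choice of $s_t$.* By Step 1 and (A2),

$$\frac1{g^{\rm stake}(s^\circ)}=1-c(s^\circ)+\theta s^\circ\le1-x+\frac{x'}\mu=\frac1\mu .$$

On the other hand, $g^{\rm stake}(1)=1\le\mu$. Let $s_t$ be the smallest $s\ge s^\circ$ with $g^{\rm stake}(s)=\mu$.

On $[s^\circ,s_t)$ we have $g^{\rm stake}>1$, and therefore $y>\gamma$ by (A2). Thus $y\ge\gamma$ at $s_t$, by continuity if $s_t>s^\circ$ and by Step 1 otherwise. Hence $m_t=\mu$, which is the first half of (7).

*Step 3: the amount minted.* If $s_t<1$, then $k_t=\mu s_t<1$. By (A5), $1+r_t=G(s_t)$, where

$$G(s)=\frac{1-s}{1-\mu s}\,\big(1+\mu s\,\gamma_t(s)\big).$$

Both factors are positive and nondecreasing on $(0,1/\mu)$, because $\mu\ge1$. So $1+r_t\ge G(s^\circ)$, which equals $F_t(x,x')$ by (5).

If $s_t=1$, then $\mu=1$ and $x'=x$. In that case $1+r_t=1+y\ge1+\gamma_t(1)\ge F_t(x,x)$. This completes (7).

The resulting path has $S_T>v$. Since $x_T>0$, it also has $M_T<1/(1-a)$, so $(1-\alpha)M_T\le1$ for some $\alpha<a$. By Claim 1, an adversary with this share induces the path. No takeover interrupts it, because $\alpha<a^*$.

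**(iii)** Since $\varphi$ is convex,

$$1+(x-x')\varphi'(x')\le e^{\varphi(x)-\varphi(x')}.$$

The second factor of $F_t$ is at most $1+(a/\theta)\gamma_t(a/\theta)$. Multiplying over $t$ gives the upper bound.

For the lower bound, let $h=a/(j+1)$. Keep $x_t=a$ for $T-j$ epochs, and then use the values $jh,(j-1)h,\dots,h$. With $u_l=h\varphi'(lh)$, this gives

$$V_T(a)\ge N_{T-j}(a)\prod_{l=1}^j(1+u_l).$$

Because $\varphi'$ is increasing,

$$\varphi(a)-h\varphi'(a)\le\varphi(a-h)\le\sum_lu_l\le\varphi(a),\qquad u_l\le h\varphi'(a).$$

Using $\log(1+u)\ge u-u^2/2$, we obtain

$$\sum_l\log(1+u_l)\ge\varphi(a)-h\varphi'(a)\left(1+\frac{\varphi(a)}2\right)=\varphi(a)-\frac C{j+1}.$$

**(iv)** On a given path, lowering the true lending rate changes neither $r_t$ nor $x_t$. In the second case of the rule it can only increase $\delta$, and hence $c$ and $m$. In the first case (A1) still applies. So (6) continues to hold, and $a^*\ge a$. ∎

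## F Proofs of Claims 5 and 6

Taking $j=\lfloor T/2\rfloor$ in Claim 4(iii) shows that $\sup_TV_T(a)=\Phi(a)\lim_TN_T(a)$. With (3), this proves Claim 5.

For Claim 6, let $\rho_a=(a/\theta)\gamma(a/\theta)>0$. The constant sequence $x_t=a$ and Claim 4(iii) give

$$(1+\rho_a)^T\le V_T(a)\le\Phi(a)(1+\rho_a)^T .$$

Both parts now follow from (3). ∎

## G Proof of Claim 7

Here $y=r/s\ge\gamma$, so a passive agent always stakes and is unaffected by the exit limit. The proof of Claim 1 therefore applies, with the supremum restricted to admissible paths. By (A2) and (A4), $1-a^*$ is the supremum of

$$P=(1-\theta s_t-\delta_t)\prod_{u<t}(1-\delta_u),$$

where every factor lies in $(0,1]$.

*Upper bound.* Put $s=\sqrt{b/\theta}\le1$. Choose $t\ge1$ with $(1-\epsilon)^t\le s$, and let $s_{t-j}=\min(1,s(1-\epsilon)^{-j})$. This path is admissible. By (A6), and since $\delta=0$ at stake level $1$, we have $\delta_{t-j}\le r(1-\epsilon)^j/s$. Hence

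$$P\ge1-\theta s-\sum_u\delta_u\ge1-\theta s-\frac bs=1-2\sqrt{\theta b}.$$

*Lower bound.* On any admissible path, $P\le e^{-v}$ with $v=\theta s_t+\sum_{u\le t}\delta_u$. Let $q=\max(s_t,b)$, and let $J\ge0$ be the least integer with $(1-\epsilon)^J\le q$. Then $J\le t$, because $s_t\ge(1-\epsilon)^t$. Also $J\le1+\epsilon^{-1}\log(1/b)$.

For $0\le j<J$ we have $s_{t-j}+r\le(q+r)(1-\epsilon)^{-j}$. Using (A6) and $\gamma\le r\le b$,

$$\sum_u\delta_u\ge\frac{b(1-q)}{q+r}-2rJ\ge\frac b{q+r}-3b-2b\log(1/b).$$

Moreover $\theta s_t\ge\theta(q+r)-2b$. By the AM–GM inequality,

$$v\ge v_0:=2\sqrt{\theta b}-5b-2b\log(1/b).$$

If $v_0\le0$, the claimed bound is trivial. Otherwise $a^*\ge1-e^{-v_0}\ge v_0-v_0^2/2\ge v_0-2b$. ∎

## H Proof of Claim 8

In the given epoch the adversary stakes $\alpha/2$. Once the stakes are fixed, it pays $p=\alpha/(2(1+b))$ for each honest token that is not staked. This costs at most $\alpha/2$.

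Let $H=1-\alpha$, and let $Z$ be the number of honest tokens staked in that epoch. Honest agents finish with at most $(H+b)(1+p)-pZ$ tokens. The supply is at least $1$, so this also bounds their share.

By withdrawing and accepting the payment, agent $i$ can guarantee a share $w_i(1+p)/(1+b)$. Its expected share in equilibrium is at least this large. Summing over agents,

$$p\,\mathsf E[Z]\le(1+p)\left(H+b-\frac H{1+b}\right)\le2b(1+p).$$

The takeover fails only if $Z>\alpha(1-\theta)/(2\theta)$. By Markov's inequality, this has probability at most

$$\frac{4\theta b(1+p)}{(1-\theta)\alpha p}=\frac{8\theta b\,(1+b+\alpha/2)}{(1-\theta)\alpha^2}\le\frac{20\,\theta b}{(1-\theta)\alpha^2}.\qquad∎$$

## I Proof of Claim 9

Let $\tilde x_t=\min(a,x_{t-1}+e_t)$. Let $\tilde H_t$ and $H_t$ be the honest share at the start and at the end of epoch $t$, with $H_0=1-\alpha>1-x_0$.

Suppose $H_{t-1}>1-x_{t-1}$. We have both $\tilde H_t\ge H_{t-1}-e_t$ and $\tilde H_t>1-a$, so $\tilde H_t>1-\tilde x_t$. Applying (6) with $\tilde x_t$ in place of $x_{t-1}$ gives

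$$H_t\ge m_t\tilde H_t>m_t(1-\tilde x_t)\ge\max(1-x_t,\;1-\theta k_t).$$

This continues the induction, and by (2) it excludes a takeover.

As in Appendix E,

$$1+r_t\le e^{\varphi(\tilde x_t)-\varphi(x_t)}\left(1+\frac a\theta\gamma_t\!\left(\frac a\theta\right)\right).$$

By convexity, $\varphi(\tilde x_t)\le\varphi(x_{t-1})+\varphi'(a)e_t$. Multiplying over $t$ gives the bound on $S_T$. ∎
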